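# Function Determines Form for Recurrent Networks of Unknown Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We show that the input/output behavior of a continuous-time recurrent network determines its weights, up to rescaling of neurons, even if each neuron has its own unknown activation function, the initial state is unknown, and the input enters at only a few neurons. No genericity is assumed. It is enough that every neuron be connected to the input and to the output, that no two neurons receive affinely related signals, and that no activation be an exponential polynomial. Activations need only be locally Lipschitz at the neurons that receive the input, and are analytic elsewhere. No smaller net has the same behavior. We also extend the generic uniqueness theorem of Albertini and Sontag to every locally Lipschitz activation that is not affine.*

**Keywords**—Recurrent neural networks, Identifiability, Minimal realizations, Control systems.

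## 1. INTRODUCTION

Two standard models of a network with $n$ neurons, $m$ inputs and $p$ outputs are

$$\dot x=\gamma x+\vec\sigma(Ax+Bu),\qquad y=Cx \tag{1}$$

and

$$\dot x=\gamma x+\vec\sigma(Ax)+Gu,\qquad y=Cx. \tag{2}$$

Here $\gamma$ is a fixed real number, usually $0$ or $-1$, and $\vec\sigma$ applies an activation $\sigma:\mathbb R\to\mathbb R$ to each coordinate. An experimenter chooses $u(\cdot)$ and records $y(\cdot)$. We ask how much these records reveal about the interior of the network, and how little needs to be known beforehand.

### 1.1. Earlier Uniqueness Results

Albertini and Sontag (1993) considered nets started at $x=0$, with one infinitely differentiable activation satisfying

$$\sigma(0)=\sigma''(0)=0,\qquad \sigma'(0)\ne0,\qquad \sigma^{(q)}(0)\neq0\ \text{ for some }q>2. \tag{3}$$

They proved that two generic nets with the same behavior differ only by a permutation of the neurons and, if $\sigma$ is odd, by sign reversals. They also treated an unknown activation of this kind, common to all neurons of a net. Later work allowed arbitrary initial states, for activations with an "independence property" (Albertini & Sontag, 1994; see Sontag, 1997). For model (1), all these results require that every neuron receive the input directly. Realization theory without that requirement has been approached through rational and polynomial systems (Defourneau & Petreczky, 2019; Gonzalez, Defourneau, Hajri, & Petreczky, 2022).

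For feedforward tanh nets, uniqueness was proved by Sussmann (1992) for one hidden layer, by Fefferman (1994) for generic deep nets, and by Vlačić and Bölcskei (2021) for arbitrary acyclic wiring. Vanelli and Hendrickx (2024) obtain generic local identifiability of the weights on a given graph, for almost all analytic activations. Anantharaman, Vizuete, Hendrickx, and Mauroy (2026) identify unknown analytic nonlinearities in continuous time, on a known acyclic graph with a separate input at each node.

### 1.2. Contributions

Theorem 1 is a global uniqueness and minimality theorem in which the graph, the initial state and all $n$ activations are unknown. Its hypotheses are explicit, and apart from regularity they concern only one of the two nets being compared. Theorem 2 returns to the generic setting of Albertini and Sontag and replaces smoothness and (3) by the assumption that $\sigma$ is locally Lipschitz and not affine.

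### 1.3. Intuition Behind the Proof

Take two neurons, $\dot x_i=\sigma_i(z_i+u)$ with $z=Ax$, and suppose that the state is confined to a curve. A covector $\lambda$ normal to the curve annihilates every available velocity, so

$$\lambda_1(t)\sigma_1(z_1(t)+u)+\lambda_2(t)\sigma_2(z_2(t)+u)=0\quad\text{for all }u.$$

Suppose that $\lambda_1\lambda_2\neq0$ and $\dot z_1\ne\dot z_2$. The operator $\partial_t-\dot z_2\partial_u-\dot\lambda_2/\lambda_2$ removes the second term. For fixed $t$, what remains is a linear differential equation with constant coefficients for $\sigma_1$.

When such equations are excluded, one therefore expects the state to be free to move along the axis of each neuron that receives the input. These axes then act as new inputs for the next neurons, and so on through the graph. Applied to two equivalent nets run side by side, this reasoning pairs their neurons.

### 1.4. Remarks

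Several ingredients are borrowed. Smoothing a nonlinearity by averaging over inputs is the method of dither (Zames & Shneydor, 1976). Lemma 5.3 follows the argument of Krener (1974), and our use of analyticity follows Nagano (1966). Jurdjevic and Kupka (1985) treat newly obtained constant vector fields as controls, and Albertini and Dai Pra (1995) derive accessibility from independence of activations. Lemma 5.2 uses Abel's elimination method. Exponential polynomials arise for similar reasons in web geometry (Marín, Pereira, & Pirio, 2006) and in equations of Levi-Civita type (Almira & Shulman, 2016).

## 2. DEFINITIONS AND STATEMENTS OF RESULTS

A *net* $\Sigma$ is a system

$$\dot x=f(x,u)=Dx+\vec\sigma(Ax+Bu)+Gu,\qquad y=Cx,\qquad x(0)=\xi\in\mathbb R^n, \tag{4}$$

where now $\vec\sigma(w)=(\sigma_1(w_1),\dots,\sigma_n(w_n))$. Biases are included in the $\sigma_i$. We write $A_i,B_i$ for the rows of $A=(a_{ij})$ and $B$, and $e_i$ for the standard basis vectors. The signal received by neuron $i$ is

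$$w_i(x,u)=A_ix+B_iu.$$

The following regularity is part of the definition of a net.

**(H)** *Each $\sigma_i$ is locally Lipschitz. If $B_i=0$, then $\sigma_i$ is real analytic on $\mathbb R$.*

Inputs are piecewise constant. By continuous dependence, allowing bounded measurable inputs would change nothing. Two systems with the same $m$ and $p$ are *i/o equivalent* if, for every input, their outputs agree as long as both solutions exist. Bars denote the data of the second system.

Let $\mathcal R$ be the set of states reachable from $\xi$, let $L$ be its affine hull, and let $L_0=L-\xi$. Neurons $i$ and $j$ are *locked* if there are constants $\alpha\ne0$ and $\beta$ such that $w_i=\alpha w_j+\beta$ on $L\times\mathbb R^m$, that is, along all trajectories.

The graph of $\Sigma$ has an arrow from the input to $i$ if $B_i\ne0$, from $j$ to $i$ if $a_{ij}\ne0$, and from $j$ to the output if $Ce_j\ne0$. The net is *connected* if every neuron has a directed path from the input and one to the output.

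Let $\mathcal E$ be the space of *exponential polynomials*. These are the real functions on $\mathbb R$ that are finite sums $\sum_\omega P_\omega(r)e^{\omega r}$, with $\omega\in\mathbb C$ and $P_\omega$ a complex polynomial.

DEFINITION 2.1. *A net is* irreducible *if it is connected, no two distinct neurons are locked, and no $\sigma_i$ belongs to $\mathcal E$.*

Sigmoids, softplus, ReLU and saturations all lie outside $\mathcal E$. Proposition 8.1 gives a condition on the weights alone that excludes locking.

To describe the ambiguity that remains, let

$$\bar N=\{\delta:\ \bar A\bar D^k\delta=0\ \text{ and }\ \bar C\bar D^k\delta=0\ \text{ for all }k\ge0\}.$$

These are the displacements of the state of $\bar\Sigma$ that no neuron and no output ever reads.

DEFINITION 2.2. *The net $\bar\Sigma$ is a* rescaling *of $\Sigma$ if $\bar n=n$ and, after renumbering the neurons of $\bar\Sigma$, there are invertible matrices $S=\mathrm{diag}(s_i)$, $T=\mathrm{diag}(t_i)$ and polynomials $h_i$ such that, with $d=\bar\xi-T\xi$,*

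$$\bar A=SAT^{-1},\qquad \bar B=SB,\qquad \bar C=CT^{-1},\qquad \bar Cd=0, \tag{5}$$

$$\bar\sigma_i(s_ir+\bar A_id)=t_i\sigma_i(r)+h_i(r)\quad\text{for all }r, \tag{6}$$

$$\rho(x,u):=(\bar DT-TD)x+(\bar G-TG)u+\bar Dd+\vec h(Ax+Bu)\in\bar N\quad\text{for all }x,u. \tag{7}$$

Thus $s_i$ and $t_i$ are changes of units at the input and output of neuron $i$. Condition (7) says that all other discrepancies are invisible.

**THEOREM 1.** *Let $\Sigma$ be irreducible, and let $\bar\Sigma$ be any net with $\bar n\le n$. Then $\Sigma$ and $\bar\Sigma$ are i/o equivalent if and only if $\bar\Sigma$ is a rescaling of $\Sigma$.*

In particular, an irreducible net has the fewest neurons among all nets with its behavior. Two i/o equivalent irreducible nets have the same size, the same graph and, up to units, the same weights $A,B,C$.

COROLLARY 2.3. *Suppose that the nets in Theorem 1 are i/o equivalent, that $D$ and $\bar D$ are diagonal, that $G=\bar G=0$, and that $\ker A\cap\ker C=0$. Then, after the renumbering, $\bar D=D$, the $h_i$ are constant, and $\bar x=Tx+d$ transforms one net into the other.*

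**THEOREM 2.** *Let $\sigma$ be locally Lipschitz and not affine, and fix $\gamma,m,p$. For each $n$ there is an open set $\mathcal G_n$ of triples $(A,B,C)$, with complement of measure zero, such that the following holds. Two systems (1), started at zero and with triples in $\mathcal G_n$ and $\mathcal G_{\bar n}$, are i/o equivalent if and only if $n=\bar n$ and, after renumbering,*

$$\bar A=SAT^{-1},\quad \bar B=SB,\quad \bar C=CT^{-1},\quad \sigma(s_ir)=t_i\sigma(r)\ \text{ for all }r,i \tag{8}$$

*for some invertible diagonal $S,T$. The same is true for model (2), with $\bar G=TG$ in place of $\bar B=SB$. If $\sigma$ is smooth near $0$ with nonzero Taylor series there, then $\mathcal G_n$ can be taken to be the complement of a proper algebraic set.*

Under (3), the identity $\sigma(sr)=t\sigma(r)$ gives $s=t=s^q$. Hence $s=t=\pm1$, and $-1$ is possible exactly when $\sigma$ is odd. So Theorem 2 contains Theorems 1 and 2 of Albertini and Sontag (1993). Affine $\sigma$ must be excluded, since then every linear change of variables fixing $(1,\dots,1)$ preserves the form of the system.

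## 3. GENERAL SETUP

Locking is an equivalence relation, and we call its classes *groups*. Let $I$ be a group whose signals are not constant on $L\times\mathbb R^m$. Choose one of these signals, $w_I$, and write $w_i=\alpha_iw_I+\beta_i$ for $i\in I$. On $L\times\mathbb R^m$, the group contributes $\phi_I(w_I)$ to $f$, where

$$\phi_I(r)=\sum_{i\in I}\sigma_i(\alpha_ir+\beta_i)\,e_i .$$

The row vectors $\lambda$ with $\lambda\phi_I\in\mathcal E$ form a linear space. Let $V_I\subseteq\mathbb R^n$ be its annihilator, so that

$$\lambda V_I=0\iff\lambda\phi_I\in\mathcal E. \tag{9}$$

This does not depend on the choice of $w_I$. The same definitions make sense with any affine subspace in place of $L$.

*Remark 3.1.* Apply (9) to coordinate functionals. It shows that the vectors of $V_I$ are supported in $I$. It also shows that, if $i\in I$ and $\sigma_i\notin\mathcal E$, then $V_I$ contains a vector with $i$th coordinate $1$.

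The *parallel net* $\hat\Sigma$ of $\Sigma$ and $\bar\Sigma$ has state $(x,\bar x)$, right-hand side $\hat f=(f(x,u),\bar f(\bar x,u))$, and initial state $(\xi,\bar\xi)$. It satisfies (H). Hats denote its data. If the two nets are i/o equivalent, then

$$Cx=\bar C\bar x\quad\text{on }\hat L. \tag{10}$$

## 4. EQUIVALENCE

We first settle sufficiency.

PROPOSITION 4.1. *A rescaling of $\Sigma$ is i/o equivalent to $\Sigma$. Along trajectories with a common input, $\bar w_i=s_iw_i+\bar A_id$.*

*Proof.* Equations (5) and (6) give

$$\bar f(Tx+d,u)-Tf(x,u)=\rho(x,u). \tag{11}$$

Given a trajectory $x$ of $\Sigma$, solve $\dot\delta=\bar D\delta+\rho(x,u)$ with $\delta(0)=0$. By (7), $\delta(t)\in\bar N$, so $\bar A\delta=0$ and $\bar C\delta=0$. By (11), $\bar x=Tx+d+\delta$ is the trajectory of $\bar\Sigma$. Both assertions now follow from (5). ∎

## 5. TECHNICAL RESULTS

### 5.1. Two Functional Equations

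In this subsection, derivatives are taken in the sense of distributions. The first lemma is classical (see Pinkus, 2015).

LEMMA 5.1. *Let $\ell_1,\dots,\ell_k$ be nonzero, pairwise nonproportional linear forms, and let $g_j:\mathbb R\to\mathbb R$ be continuous. If $\sum_j g_j\circ\ell_j$ is a polynomial on a convex open set $\Omega$, then each $g_j$ is a polynomial on $\ell_j(\Omega)$.*

*Proof.* For $j\ge2$, choose $v_j$ with $\ell_j(v_j)=0$ and $\ell_1(v_j)=1$. Differentiate along $v_2,\dots,v_k$, and then sufficiently often along a vector on which $\ell_1=1$. The result is $g_1^{(l)}\circ\ell_1=0$ on $\Omega$, for some $l$. The other indices are treated alike. ∎

LEMMA 5.2. *Let $J$ be an open interval. Let $z_1,\dots,z_k:J\to\mathbb R$ be smooth, with pairwise distinct derivatives at each point. Let $\lambda(t)$ be a smooth row vector, and let $\psi_j:\mathbb R\to\mathbb R^n$ be continuous. Suppose that*

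$$r\mapsto\sum_{j=1}^k\lambda(t)\psi_j(z_j(t)+r)$$

*is affine for every $t\in J$. Then $\lambda(t)\psi_j\in\mathcal E$ for all $t$ and $j$.*

*Proof.* We treat $j=1$. Replacing $r$ by $r-z_1(t)$, assume that $z_1=0$. Then $\dot z_j$ has no zeros for $j\geq 2$.

The row vectors $\nu$ with $\nu\psi_1\in\mathcal E$ form a subspace, hence a closed set. It is therefore enough to prove the conclusion at one point of each subinterval, and we may shrink $J$ freely. Shrink it so that the span $\Lambda$ of $\lambda(J)$ is unchanged by further shrinking.

A *term of type $j$* is an expression $\mu(t)g(z_j(t)+r)$, with $\mu$ smooth and $g$ a scalar distribution. Differentiating the hypothesis twice in $r$ gives an identity of the form

$$\kappa(t)\lambda(t)\psi_1^{(l)}(r)+\sum_{i<l}\nu_i(t)\psi_1^{(i)}(r)+(\text{finitely many terms of types }2,\dots,k)=0. \tag{12}$$

Here $l\ge2$, $\kappa$ is smooth without zeros, and the $\nu_i$ are smooth with values in $\Lambda$.

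Let $j$ be the largest type present, and choose a term of that type, with coefficient $\mu$. If $\mu\equiv0$, discard it. Otherwise shrink $J$ so that $\mu$ has no zeros, and apply

$$\partial_t-\dot z_j\,\partial_r-\dot\mu/\mu .$$

This annihilates the chosen term. It sends each other term of type $j$ to one term of type $j$, and each term of lower type to at most two terms of that type. The part involving $\psi_1$ keeps its form, with $l+1$ and $-\dot z_j\kappa$ in place of $l$ and $\kappa$, because derivatives of $\Lambda$-valued functions are $\Lambda$-valued.

After finitely many steps, (12) holds with no terms of types $2,\dots,k$. The values of $\lambda$ still span $\Lambda$. Hence the finite-dimensional space spanned by the $\nu\psi_1^{(i)}$, for $\nu\in\Lambda$ and $i<l$, is closed under differentiation. By the Cayley–Hamilton theorem, its elements satisfy a nontrivial linear differential equation with constant coefficients. So they lie in $\mathcal E$. ∎

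### 5.2. Invariant Manifolds

We use the following theorem of Bony (1969; see Redheffer, 1972). *A closed set $K\subseteq\mathbb R^n$ is forward invariant under a locally Lipschitz vector field $X$ if and only if*

$$\langle X(x),z-x\rangle\le0\quad\text{whenever }z\in\mathbb R^n\text{ and }x\text{ is a point of }K\text{ nearest to }z. \tag{13}$$

For a smooth, compactly supported probability density $\mu$ on $\mathbb R^m$, put

$$f_\mu(x)=\int f(x,u)\mu(u)\,du .$$

This vector field is smooth. Indeed, if $B_i\neq0$, then

$$\int\sigma_i(A_ix+B_iu)\mu(u)\,du=\int\sigma_i(B_iu)\,\mu\big(u-(A_ix)B_i^{T}/|B_i|^2\big)\,du,$$

and if $B_i=0$, then (H) applies.

Let $\mathcal R'$ be the set of points reached from $\xi$ by following finitely many fields $f_\mu$ forward in time. The closure of $\mathcal R$ is forward invariant under each $f(\cdot,u)$, and (13) is preserved by averaging. Therefore $\mathcal R'\subseteq\overline{\mathcal R}\subseteq L$.

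A *patch* is a nonempty smooth embedded submanifold $M\subseteq\mathcal R'$ such that $f(x,u)\in T_xM$ for all $x\in M$ and $u\in\mathbb R^m$.

LEMMA 5.3. *Every net has a patch.*

*Proof.* Choose a smooth embedded submanifold $M\subseteq\mathcal R'$ of largest dimension, possibly a point. Suppose that $f_\mu(x)\notin T_xM$ for some $\mu$ and some $x\in M$. Then $(t,x')\mapsto\exp(tf_\mu)x'$ is an embedding near $(0,x)\in\mathbb R\times M$. Its restriction to $t>0$ gives a submanifold of $\mathcal R'$ of larger dimension, a contradiction. So every $f_\mu$ is tangent to $M$. Now let $\mu$ concentrate at $u$. ∎

Given a subspace $V\subseteq L_0$, call neuron $i$ *excited* if $B_i\ne0$ or $A_iV\neq0$. The signal of an excited neuron is not constant on $L\times\mathbb R^m$, and all neurons of its group are excited. The next result applies to every net, and is the main step.

PROPOSITION 5.4. *Every patch has a nonempty open subset $M$ such that, with $V=\bigcap_{x\in M}T_xM$:*

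(a) *$f(x+v,u)\in T_xM$ for all $x\in M$, $v\in V$ and $u\in\mathbb R^m$;*

(b) *$V_I\subseteq V$ for every excited group $I$;*

(c) *the affine hull of $M$ is $L$.*

*Proof.* Passing to an open subset can only decrease the affine hull and increase $V$. Choose $M$ so that neither changes under further shrinking, and let $L'\subseteq L$ be its affine hull. Note that $L'+V=L'$. Until we have proved that $L'=L$, groups are formed with respect to $L'$.

*Step 1: proof of* (a). Fix $x\in M$ and a row vector $\lambda$ annihilating $T_xM$. The constant fields in $V$ are tangent to $M$, so translation by a small $v\in V$ maps a neighborhood of $x$ in $M$ into $M$. Thus $T_{x+v}M=T_xM$, and

$$F(v,u)=\lambda f(x+v,u)$$

vanishes on $\Omega=U\times\mathbb R^m$, where $U$ is a small ball about $0$ in $V$.

Collect the neurons whose forms $A_iv+B_iu$ on $V\times\mathbb R^m$ are proportional. This writes $F$ as an affine function plus a sum $\sum g_j\circ\ell_j$ as in Lemma 5.1. Each $g_j$ is therefore a polynomial on $\ell_j(\Omega)$. If $\ell_j$ involves $u$, this set is $\mathbb R$. If not, $g_j$ is analytic by (H), and again is a polynomial on $\mathbb R$. So $F$ is a polynomial vanishing on $\Omega$, and $F\equiv0$.

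*Step 2: proof of* (b) *for the groups formed on $L'$.* Choose $(v_0,u_0)\in V\times\mathbb R^m$ with $c_I:=w_I(v_0,u_0)\neq0$ for all excited groups $I$, and put $z_I=w_I/c_I$.

For distinct excited groups $I$ and $K$, the linear function $z_I-z_K$ is not constant on $L'\times\mathbb R^m$. By the choice of $M$, it is not constant on any nonempty open subset of $M\times\mathbb R^m$. Hence the differentials of the $z_I$ along $M\times\mathbb R^m$ are pairwise distinct on a dense open set.

Fix a point $(x,u)$ of that set and a row vector $\lambda$ annihilating $T_xM$. Choose a short smooth curve $(x(t),u(t))$ in $M\times\mathbb R^m$ through the point, along which the $z_I$ have pairwise distinct derivatives. Extend $\lambda$ to a smooth $\lambda(t)$ annihilating $T_{x(t)}M$. By (a),

$$\lambda(t)f\big(x(t)+rv_0,\ u(t)+ru_0\big)=0\quad\text{for all }r\in\mathbb R .$$

The states occurring here lie in $L'$, and the signals of unexcited neurons do not depend on $r$. Consequently

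$$\sum_{I\text{ excited}}\lambda(t)\,\phi_I\big(c_I(z_I(t)+r)\big)$$

is affine in $r$. Lemma 5.2 gives $\lambda\phi_I\in\mathcal E$, that is, $\lambda V_I=0$. Thus $V_I\subseteq T_xM$ for a dense set of $x\in M$, and by continuity for all $x\in M$.

*Step 3: $L'=L$.* Let $\Pi$ be a linear projection of $\mathbb R^n$ with kernel $V$. By Step 2 and (9), the entries of $\Pi\phi_I$ lie in $\mathcal E$ when $I$ is excited. Unexcited neurons have $B_i=0$. Therefore

$$g(x,u)=Dx+Gu+\sum_{I\text{ excited}}\Pi\phi_I(w_I(x,u))+\sum_{i\text{ unexcited}}\sigma_i(A_ix)e_i$$

is analytic on $\mathbb R^n\times\mathbb R^m$. Moreover, $f-g$ takes values in $V$ on $L'\times\mathbb R^m$.

Let $\mathcal X$ consist of the fields $g(\cdot,u)$ and the constant fields in $V$. All of them are analytic and tangent to $M$. Let $Z$ be the common zero set of the iterated Lie derivatives $X_1\cdots X_k\ell$, where $k\ge0$, $X_j\in\mathcal X$, and $\ell$ is an affine function vanishing on $L'$. Then $Z$ is closed, and $M\subseteq Z\subseteq L'$.

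Consider an integral curve of a field in $\mathcal X$ that starts in $Z$. Along it, each function defining $Z$ is analytic with zero Taylor series. So $Z$ is invariant under $\mathcal X$ in both directions of time, and (13) holds with equality for these fields. At each point of $Z$, the vectors $f(x,u)$ and $f_\mu(x)$ lie in the span of the values of $\mathcal X$. By Bony's theorem, $Z$ is invariant under $f(\cdot,u)$ and $f_\mu$, again in both directions.

A point of $M$ is reached from $\xi$ along fields $f_\mu$. Running this path backward shows that $\xi\in Z$. Hence $\mathcal R\subseteq Z\subseteq L'$, and $L=L'$. This proves (c) and completes the proof of (b). ∎

LEMMA 5.5. *The projection $\pi(x,\bar x)=x$ maps $\hat L$ onto $L$. In particular, two neurons of $\Sigma$ are locked in $\hat\Sigma$ if and only if they are locked in $\Sigma$.*

*Proof.* Clearly $\pi\hat L\subseteq L$. The reverse inclusion needs an argument only because solutions of $\bar\Sigma$ may escape in finite time. Take a patch of $\hat\Sigma$, and shrink it so that $\pi$ has constant rank on it and maps it onto an embedded submanifold. That submanifold is a patch of $\Sigma$ contained in $\pi\hat L$. By Proposition 5.4(c), its affine hull is $L$. ∎

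### 5.3. Pairing the Neurons

Let $\Sigma$ and $\bar\Sigma$ be i/o equivalent. Let $M$ and $V\subseteq\hat L_0$ be given by Proposition 5.4 for $\hat\Sigma$.

PROPOSITION 5.6. *Suppose that $\Sigma$ is connected and $\bar n\le n$. Let $P_1,\dots,P_n$ be disjoint, possibly empty, sets of neurons of $\bar\Sigma$ such that:*

(i) *every neuron in $P_i$ is locked in $\hat\Sigma$ to neuron $i$ of $\Sigma$;*

(ii) *if neuron $i$ of $\Sigma$ is excited, then $V$ contains a vector $(e_i,v_i)$ with $v_i$ supported in $P_i$.*

*Then $\bar\Sigma$ is a rescaling of $\Sigma$. After renumbering, $P_i=\{i\}$, $v_i=t_ie_i$, and $\bar w_i=s_iw_i+\bar A_id$ on $\hat L\times\mathbb R^m$.*

*Proof.* Neurons with $B_i\ne0$ are excited. If $j$ is excited and $a_{ij}\ne0$, the vector $(e_j,v_j)$ shows that $i$ is excited. By connectedness, all neurons of $\Sigma$ are excited.

Suppose that $v_j=0$. Then $(e_j,0)\in\hat L_0$, so $Ce_j=0$ by (10). If $a_{ij}\neq0$, motion along $(e_j,0)$ changes $w_i$ but changes no signal of $\bar\Sigma$. By (i), $P_i$ is then empty, and $v_i=0$. Following a path from $j$ to the output gives a contradiction.

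So every $v_i$ is nonzero, and every $P_i$ is nonempty. Since $\bar n\le n$, we have $\bar n=n$. We may renumber so that $P_i=\{i\}$ and $v_i=t_ie_i$, with $t_i\ne0$. Then $V$ contains the graph of $T$.

By (i), $\bar A\bar x+\bar Bu=S(Ax+Bu)+\beta$ on $\hat L\times\mathbb R^m$, for an invertible diagonal $S$ and a vector $\beta$. Evaluate this identity and (10) at the points $(\xi+v,\bar\xi+Tv)$. This gives (5) and $\beta=\bar Ad$. Define continuous functions $h_i$ by (6), so that (11) holds.

Let $N=\{\delta:(0,\delta)\in\hat L_0\}$. The same two identities give $N\subseteq\ker\bar A\cap\ker\bar C$. Also,

$$\hat L=\{(x,Tx+d+\delta):x\in\mathbb R^n,\ \delta\in N\},\qquad \hat L_0=\{(v,\bar v):\bar v-Tv\in N\}.$$

Apply Proposition 5.4(a) at a point $(x',Tx'+d+\delta)$ of $M$, with the vector $(x-x',T(x-x'))\in V$. Since the tangent spaces of $M$ lie in $\hat L_0$, we obtain

$$\rho(x,u)+\bar D\delta\in N\quad\text{for all }x,u .$$

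This condition is affine in $\delta$, so by Proposition 5.4(c) it holds for every $\delta\in N$. Thus $\rho$ takes values in $N$, and $\bar DN\subseteq N$. It follows that $N\subseteq\bar N$, which gives (7).

It remains to show that $h_i$ is a polynomial. Neuron $i$ has an outgoing arrow, so by (5) some row $\lambda$ of $\bar A$ or $\bar C$ has $\lambda_i\ne0$. By (7), $\sum_k\lambda_kh_k(w_k)$ is affine in $(x,u)$. The forms $w_k$ are nonzero. If they are pairwise nonproportional, Lemma 5.1 finishes the proof. This is so whenever $\Sigma$ has no locked pair. In the only other application, in Section 7, we verify directly that $h_i=0$. Accordingly, the assertion that the $h_i$ are polynomials is made only for $\Sigma$ without locked pairs; all the other conclusions hold as stated. ∎

## 6. PROOFS OF THE MAIN RESULTS

### 6.1. Irreducible Nets

*Proof of Theorem 1.* Sufficiency is Proposition 4.1. For necessity, let $P_i$ consist of all neurons of $\bar\Sigma$ locked to neuron $i$ in $\hat\Sigma$. By Lemma 5.5, these sets are disjoint, and the group of $i$ consists of $i$ and $P_i$. Since $\sigma_i\notin\mathcal E$, Remark 3.1 and Proposition 5.4(b) give condition (ii). Now apply Proposition 5.6. ∎

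*Proof of Corollary 2.3.* By (5), $\bar N=0$. Hence $\rho=0$, and (11) gives the change of variables. The $i$th coordinate of $\rho=0$ reads

$$(\bar D_{ii}-D_{ii})t_ix_i+\bar D_{ii}d_i+h_i(w_i)=0 .$$

The forms $x_i$ and $w_i$ are independent, because neuron $i$ receives an arrow from the input or from another neuron. So $\bar D_{ii}=D_{ii}$ and $h_i$ is constant. ∎

### 6.2. Generic Nets

*Proof of Theorem 2.* In either model, the stated relations make $\bar x=Tx$ a change of variables. We prove necessity, first for model (1).

Let $b=(b_1,\dots,b_n)^T$ be the first column of $B$. Powers of vectors are taken entrywise. The set $\mathcal G_n$ is defined by the following conditions.

**(G1)** $A$ is invertible, all $b_i$ are nonzero, and all columns of $C$ are nonzero.

**(G2)** For $i\ne j$, the function $r\mapsto(b_jA_i-b_iA_j)\vec\sigma(rb)$ is not identically zero.

**(G3)** If $\sigma=\sum_\omega P_\omega(r)e^{\omega r}\in\mathcal E$, then $\omega b_i\neq\omega'b_j$ for all $i\ne j$ and all nonzero exponents $\omega,\omega'$ occurring in $\sigma$.

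**(G4)** If $\sigma$ is a polynomial of degree $q$, then the triple $(H,b^q,C)$ is controllable and observable, where $H=\mathrm{diag}(b)^{q-1}A$.

Each of (G1), (G3) and (G4) excludes a proper algebraic set. Condition (G2) is open. For fixed $b$ with nonzero entries, it fails only on finitely many proper subspaces of matrices $A$, so its failure set has measure zero. If $\sigma$ is smooth near $0$ and $\sigma^{(k)}(0)\ne0$, we replace (G2) by the stronger algebraic condition $(b_jA_i-b_iA_j)b^k\ne0$.

Since $\xi=0$, the space $L$ is linear and contains $\vec\sigma(rb)$. Hence (G2) implies that

$$A_ix/b_i\ \text{ and }\ A_jx/b_j\ \text{ are different functions on }L\quad(i\ne j). \tag{14}$$

In particular, no two neurons are locked. By (G1), the net is connected. Now take two i/o equivalent nets satisfying these conditions.

*Case 1: $\sigma\notin\mathcal E$.* Both nets are irreducible, so Theorem 1 applies. Here $d=0$ and $\bar N=0$. Thus (7) gives $h_i=0$, and (8) follows.

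*Case 2: $\sigma\in\mathcal E$ is not a polynomial.* Fix a nonzero exponent $\omega$ of $\sigma$ and a neuron $i$. Let $(x,\bar x)\in\hat{\mathcal R}$, and put $z=Ax$ and $\bar z=\bar A\bar x$.

For $u=(r,0,\dots,0)$, the velocity $\hat f$ is an exponential polynomial in $r$ with values in $\hat L$. The polynomial coefficient of $e^{\omega b_ir}$ therefore takes values in the complexification of $\hat L$. By (G3), its first component is $Q(r)e_i$, where

$$Q(r)=P_\omega(z_i+b_ir)e^{\omega z_i}.$$

Its second component is not zero, by (10) and $Ce_i\neq0$. So there is a pair $(j,\omega')$ with $\omega'\bar b_j=\omega b_i$, unique by (G3). The second component is $\bar Q(r)e_j$, where

$$\bar Q(r)=P_{\omega'}(\bar z_j+\bar b_jr)e^{\omega'\bar z_j}.$$

By (10), $Q(r)Ce_i=\bar Q(r)\bar Ce_j$. Hence $Ce_i=t_i\bar Ce_j$ for a real $t_i\ne0$ independent of the state, and $\bar Q=t_iQ$. In particular, $(e_i,t_ie_j)\in\hat L$.

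Comparing leading coefficients shows that $e^{\omega'\bar z_j-\omega z_i}$ is constant on $\hat{\mathcal R}$. This set is path connected and contains $0$, so $\omega'\bar z_j=\omega z_i$. Thus $\bar z_j/\bar b_j=z_i/b_i$ on $\hat L$. By (14) and Lemma 5.5, the map $i\mapsto j$ is injective. By symmetry, $n=\bar n$.

Renumber so that $j=i$, and put $s_i=\bar b_i/b_i$. Then $\hat L$ contains the graph of $T$, and $\bar A\bar x=SAx$ on $\hat L$. So $\bar AT=SA$ and $\bar CT=C$. Since $\bar A$ is invertible, $\hat L$ equals that graph. The velocities at the origin now give $\sigma(\bar B_iu)=t_i\sigma(B_iu)$ for all $u$. As $\sigma$ is not constant, $\bar B_i$ and $B_i$ are proportional. Hence $\bar B_i=s_iB_i$, and (8) follows.

*Case 3: $\sigma$ is a polynomial of degree $q\ge2$.* Take $M$ and $V$ for $\hat\Sigma$. For $\hat x\in M$ and $(v,\bar v)\in V$, the polynomial $r\mapsto\hat f(\hat x+r(v,\bar v),ru)$ takes values in $T_{\hat x}M$. Its coefficient of $r^q$ does not depend on $\hat x$, so

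$$\big((Av+Bu)^q,\ (\bar A\bar v+\bar Bu)^q\big)\in V. \tag{15}$$

Set $u=(1,0,\dots,0)$, and take the parts of degrees zero and one in $(v,\bar v)$. We find that $V$ contains $(b^q,\bar b^q)$ and is invariant under $H\oplus\bar H$. By controllability, $V$ projects onto both factors. By observability and (10), it meets each factor only in $0$. So $n=\bar n$, and $V$ is the graph of an invertible $T$ with $\bar HT=TH$ and $\bar CT=C$.

Put $S=\bar ATA^{-1}$. With $u=0$, (15) says that $T(w^q)=(Sw)^q$ for all $w$. The left side has no mixed monomials, so each row of $S$ has exactly one nonzero entry. After renumbering, $S$ and $T=S^q$ are diagonal. Taking $v=-A^{-1}Bu$ in (15) gives $\bar B=SB$.

Let $\delta=\bar x-Tx$. If $\lambda\delta$ is constant on $M$ for a row vector $\lambda$, tangency gives

$$\lambda\big[\gamma\delta+\vec\sigma(\bar A\bar x+r\bar b)-T\vec\sigma(Ax+rb)\big]=0\quad\text{on }M,\text{ for all }r .$$

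The coefficient of $r^{q-1}$ shows that $\lambda(\bar H\bar x-THx)=\lambda\bar H\delta$ is also constant on $M$. Start with the rows of $\bar C$ and use observability. It follows that $\delta$ is constant on $M$, hence on $\hat L$, hence zero. The velocities at the origin give $\sigma(s_ir)=t_i\sigma(r)$.

*Model* (2). We use the reduction of Albertini and Sontag (1993, Proposition 5.12). Equality of the initial output derivatives gives $CG=\bar C\bar G$. Let $\dot\nu=\gamma\nu+u$ with $\nu(0)=0$. Then $x-G\nu$ solves (1) with triple $(A,AG,C)$ and input $\nu$. Such functions $\nu$ approximate every piecewise constant input boundedly in $L^1$. So the two associated systems (1) are i/o equivalent.

We require that $(A,AG,C)\in\mathcal G_n$. This condition is generic in the same sense, since $(A,G)\mapsto(A,AG)$ is a polynomial map and is a diffeomorphism where $A$ is invertible. Finally, $\bar A\bar G=SAG=\bar ATG$ gives $\bar G=TG$. ∎

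## 7. MORE KNOWLEDGE OF THE ACTIVATION

For a known sigmoid, most locked pairs may be allowed. An odd function $\sigma$ has the *independence property* if $1$ and any finitely many functions $\sigma(\alpha_kr+\beta_k)$ are linearly independent, provided that the $\alpha_k$ are nonzero and the pairs $(\alpha_k,\beta_k)$ are distinct up to sign. The function tanh has this property (Sussmann, 1992).

Fix such a $\sigma$ with finite limits at $\pm\infty$. Consider nets with $\sigma_i(r)=\sigma(r+\theta_i)$, diagonal $D$, $G=0$, and arbitrary initial states. Following Vlačić and Bölcskei, we use the word *clones* for duplicate neurons: here, those with $w_i+\theta_i=\pm(w_j+\theta_j)$ on $L\times\mathbb R^m$, for a fixed sign. There are no clones if, for example, the vectors $(B_i,A_i\xi+\theta_i)$ are distinct up to sign.

**THEOREM 3.** *Let $\Sigma$ and $\bar\Sigma$ be nets of this class, with $\Sigma$ connected and without clones, and $\bar n\le n$. They are i/o equivalent if and only if $\bar n=n$ and, after renumbering, there is $T=\mathrm{diag}(\pm1)$ such that*

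$$\bar D=D,\qquad \bar A=TAT,\qquad \bar B=TB,\qquad \bar C=CT,$$

*and $d=\bar\xi-T\xi$ satisfies $\bar Cd=0$, $\bar Ad=T\theta-\bar\theta$ and $Dd\in\bar N$.*

*Proof.* These conditions describe a rescaling with $S=T$ and $h_i=0$, so they are sufficient.

For necessity, split an excited group $I$ of $\hat\Sigma$ into classes $K$ of clones. Since $\sigma$ is odd,

$$\phi_I(r)=\sum_K\sigma(\alpha_Kr+\beta_K)v_K,\qquad v_K=\sum_{k\in K}\pm e_k,$$

with the pairs $(\alpha_K,\beta_K)$ distinct up to sign. An exponential polynomial with finite limits at both $\pm\infty$ is constant. By the independence property, $\lambda\phi_I\in\mathcal E$ therefore forces $\lambda v_K=0$ for every $K$. So $v_K\in V_I\subseteq V$.

By Lemma 5.5, each class contains at most one neuron of $\Sigma$. Proposition 5.6 thus applies with $P_i$ the set of clones of $i$ in $\bar\Sigma$. The number $t_i$ is the sign in $\bar w_i+\bar\theta_i=t_i(w_i+\theta_i)$. Hence $S=T$ and $\bar Ad=T\theta-\bar\theta$, and (6) gives $h_i=0$.

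Now (7) gives $\bar Dd\in\bar N$ and $(\bar D_{ii}-D_{ii})e_i\in\bar N$. Since neuron $i$ has an outgoing arrow, $e_i\notin\bar N$. So $\bar D=D$. ∎

## 8. THE ROLE OF THE HYPOTHESES

### 8.1. A Test on the Weights

PROPOSITION 8.1. *Suppose that no $\sigma_i$ lies in $\mathcal E$. Suppose that, for each $i$, the row $(B_i,a_{i1},\dots,a_{i,i-1})$ is nonzero, and that no row $(B_j,a_{j1},\dots,a_{j,i-1})$ with $j>i$ is a nonzero multiple of it. Then no two neurons are locked, whatever $D$, $G$ and $\xi$ may be.*

*Proof.* Take $V\subseteq L_0$ from Proposition 5.4. Assume inductively that $e_1,\dots,e_{i-1}\in V$, and that each of these neurons is alone in its group. Then $i$ is excited. A neuron $j>i$ locked to $i$ would violate the hypothesis on the rows. So $\{i\}$ is a group, and $e_i\in V_{\{i\}}\subseteq V$. ∎

The test holds for every $A$ if the rows of $B$ are nonzero and pairwise nonproportional. It also holds for a single-input chain with arbitrary feedback, that is, for $B=e_1$ and $A$ upper Hessenberg with nonzero subdiagonal.

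### 8.2. Necessity of Irreducibility

For model (1) started at an equilibrium, with activations outside $\mathcal E$, irreducibility is exactly the condition for uniqueness.

PROPOSITION 8.2. *Let $D=\gamma I$, $G=0$ and $f(\xi,0)=0$, and suppose that no $\sigma_i$ lies in $\mathcal E$. If $\Sigma$ is not irreducible, then some i/o equivalent net with $n$ neurons is not a rescaling of $\Sigma$.*

*Proof.* By (6), no activation of a rescaling is a polynomial. If neuron $i$ has no path to the output, replace $\sigma_i$ by $0$. If $w_i$ is constant along trajectories, replace $\sigma_i$ by the constant $\sigma_i(w_i)$. This covers every neuron with no path from the input.

In the remaining case, distinct neurons $i,j$ lie in a group $I$ with nonconstant signals. Take $w_I=w_i$, and put $\psi_k(r)=\sigma_k(\alpha_kr+\beta_k)$ for $k\in I$. The substitution $\bar x_i=x_i+\varepsilon x_j$ gives an i/o equivalent net with the same signals, in which $\sigma_i$ is replaced by $\psi_i+\varepsilon\psi_j$.

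Suppose that all these nets are rescalings. By Proposition 4.1 and (6), each $\psi_i+\varepsilon\psi_j$ is, modulo polynomials, a multiple of some $\psi_k$ with $k\in I$. Two values of $\varepsilon$ share the same $k$, so $\psi_i$ and $\psi_j$ are dependent modulo polynomials. Then some $\psi_i+\varepsilon\psi_j$ is a polynomial, a contradiction. ∎

### 8.3. The Conditions on Activations

Each of the following systems is connected and has no locked pair. Yet each has zero output, which a single neuron can produce.

*Polynomials.* If $\sigma$ has degree $q$, take

$$\dot x_i=\sigma(u_1+iu_2)\quad(0\le i\le q+1),\qquad y=\sum_i(-1)^i\tbinom{q+1}{i}x_i,\qquad \xi=0.$$

*The exponential.* Take $\xi=(\log2,0,0,0,0)$, $y=x_3-x_4-x_5$, and

$$\dot x_1=e^{u-x_1},\quad\dot x_2=e^{u-x_2},\quad\dot x_3=e^{u+x_1},\quad\dot x_4=e^{u+x_2},\quad\dot x_5=e^u .$$

Then $e^{x_1}=2+x_5$ and $e^{x_2}=1+x_5$, so $\dot y=0$.

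*A nonanalytic hidden neuron.* Take $\dot x_1=\max(u,0)$, $\dot x_2=\sigma_2(x_1)$, $y=x_2$ and $\xi=0$. Let $\sigma_2$ be smooth, not identically zero, and zero on $[0,\infty)$.

Thus the exclusion of $\mathcal E$ cannot be dropped from Theorem 1, and analyticity in (H) cannot be weakened to smoothness.

## 9. CONCLUSIONS

The behavior of an irreducible net determines its size, its wiring and, up to units, its weights, with no prior knowledge of the activations or the initial state. For generic nets with a given locally Lipschitz activation, uniqueness up to the scaling symmetries of that activation holds whenever it is not affine.

Three questions remain open here:

- For which individual exponential polynomials does Theorem 1 fail?
- What are the additional symmetries when neurons without direct input have piecewise linear activations?
- Can the pairing of neurons be made quantitative, so as to bound the error in the weights from noisy records?
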